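# Closed-Form Robust Projection beyond the Coherence Barrier at the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the projection step of the RPE anomaly detector of Rahmani, Deoras and Callot. A window of length $M$ consists of a vector from a known $r$-dimensional subspace of coherence $\mu$, Gaussian noise, and $m$ anomalies. The main theorem for RPE assumes anomalies of equal magnitude and $r\mu^2m<1/2$, and the classical coherence guarantees for greedy and convex decoders stop at the same constant. We give a randomized estimator, made of three rounds of least-squares fits, that passes this barrier. Under stability and identifiability conditions, it locates all the anomalies and returns the oracle fit in polynomial time for $r\mu^2m=O(\log M)$. The anomalies may have any dynamic range, and the smallest amplitude required is minimax optimal up to a constant. This amplitude improves the known guarantees even below the barrier, and it can be polynomially smaller than what exhaustive least trimmed squares needs. The main tool is a one-pass row sampler with a guaranteed spectral lower bound that avoids any given set with probability at least an explicit determinant.

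## I. Introduction

Many anomaly detectors for time series compare each sample with a prediction computed from a sliding window. When the background is a combination of trends and seasonal terms, the windows lie near a low-dimensional subspace, and the prediction is a projection onto it. The window may itself contain anomalies, so two properties are desirable:

**(a)** Anomalies in the window should not affect the projection, however large or unequal they are.

**(b)** An anomaly should be found as soon as it is statistically distinguishable from the noise.

Rahmani, Deoras and Callot [1] proposed a closed-form projection: fit by least squares, discard the largest residuals, and fit again. This paper keeps their observation model and strengthens their main result, [1, Theorem 4], by changing how the discarded samples are chosen. The contributions are as follows.

- We construct a random mask that always leaves a well-conditioned regression and covers all the anomalies with a probability controlled by $r\mu^2m$ (Lemma 1).
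- We obtain a non-iterative estimator that equals the oracle estimator with high probability. The admissible range of $r\mu^2m$ grows from $1/2$ to $O(\log M)$, subject to stability and identifiability (Theorem 2).
- We determine the optimal anomaly amplitude up to a constant factor, on both sides of the barrier (Corollary 4 and Theorem 5).
- We give a variant that needs neither the noise level nor a lower bound on the amplitudes (Theorem 6).

### A. Definitions and notation

The window is
$$
\mathbf x=\mathbf U\mathbf a+\mathbf s+\mathbf n\in\mathbb R^M,\qquad \mathbf n\sim\mathcal N(0,\sigma^2\mathbf I).
$$
The known matrix $\mathbf U\in\mathbb R^{M\times r}$ has orthonormal columns, rows $\mathbf u_i^T$ and column space $\mathcal U$. The vectors $\mathbf a$ and $\mathbf s$ are fixed and unknown. Write $[M]=\{1,\dots,M\}$, $S=\operatorname{supp}\mathbf s$, $m=|S|$ and $\tau=\min_{j\in S}|\mathbf s(j)|$. With $\mu(\mathbf U)$ as in [1], put
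$$
h=r\mu^2(\mathbf U)=\max_i\|\mathbf u_i\|_2^2\le1,\qquad \Lambda=mh .
$$

**Definition 1.** For $W\subseteq[M]$, the least-squares fit that ignores $W$ and its residual are given by
$$
\mathbf G_W=\sum_{i\notin W}\mathbf u_i\mathbf u_i^T,\qquad
\mathbf a_W(\mathbf y)=\mathbf G_W^{+}\sum_{i\notin W}\mathbf u_i\,\mathbf y(i),\qquad
\mathbf e_W(\mathbf y)=\mathbf y-\mathbf U\mathbf a_W(\mathbf y),
$$
where $+$ denotes the pseudoinverse. For $j\in W$, set $\nu_j(W)=1+\mathbf u_j^T\mathbf G_W^+\mathbf u_j$ if $\mathbf u_j$ is in the range of $\mathbf G_W$, and $\nu_j(W)=\infty$ otherwise.

Thus $\nu_j(W)$ is the variance factor for predicting sample $j$ from the samples outside $W$. Since $\mathbf I-\mathbf G_W\succeq0$ has trace at most $|W|h$,
$$
\mathbf G_W\succeq(1-|W|h)\,\mathbf I. \tag{1}
$$

When $\mathbf G_S\succ0$, the *oracle estimator* is $\mathbf a_S(\mathbf x)\sim\mathcal N(\mathbf a,\sigma^2\mathbf G_S^{-1})$. It is the minimum-variance unbiased estimator for an observer who knows $S$.

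## II. Related Work

Theorem 4 of [1] assumes that all anomalies have magnitude exactly $\tau$. For $\sigma>0$, its condition is equivalent to
$$
\Lambda<\tfrac12,\qquad \tau\ge\frac{h\,\eta_0\sqrt{2M\log(1/\delta)}}{1-2\Lambda}, \tag{2}
$$
where $\eta_0\asymp\sigma\sqrt{\log(M/\delta)}$ bounds the noise entries. It concludes that the estimate is unbiased and has small variance.

Two points matter for a comparison. First, the proof in [1] bounds the coefficient of $\mathbf n(i)$ in the $i$th residual as if it were an off-diagonal entry of the projector. A term of order $\eta_0/(1-2\Lambda)$ is therefore missing from (2), which would otherwise permit $\tau\ll\sigma$. Second, even the oracle has covariance at least $\sigma^2\mathbf I$. We therefore take equality with the oracle as the precise form of the desired conclusion.

### A. Sparse recovery

Multiplying by $\mathbf I-\mathbf U\mathbf U^T$ gives a sparse recovery problem with mutual coherence at most $h/(1-h)$. Tropp's theorem [2] then shows that orthogonal matching pursuit (OMP) and $\ell_1$ minimization succeed without noise when $\Lambda<1/2$, for any magnitudes. Removing the equal-magnitude assumption alone is therefore not new. With Gaussian noise, the guarantee for OMP carries the factor $1/(1-2\Lambda)$ [3]. The corresponding factor is essentially tight for OMP on general dictionaries [4].

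Restricted isometry conditions [5], [6] allow much larger $\Lambda$ for well-spread subspaces, such as random ones. They require the isometry constants to lie below fixed thresholds, and they are incomparable with our results.

Suppose instead only that
$$
\mathbf G_W\succeq\rho\,\mathbf I\quad\text{for all }|W|\le2m \tag{3}
$$
for some $\rho>0$. By (1), this holds with $\rho=1-2\Lambda$ below the barrier. Under (3), exhaustive best-subset search, which here is least trimmed squares, succeeds for $\tau\gtrsim\sigma\sqrt{\log(M)/\rho}$ [7, Remark 2.1].

The table compares these guarantees at failure probability $M^{-\Theta(1)}$. Its last row assumes $\mathbf G_S\succeq\gamma\mathbf I$ for a constant $\gamma$, which is automatic when $\Lambda<1/2$.

| Method | Range | Time | Sufficient order of $\tau/(\sigma\sqrt{\log M})$ |
|---|---|---|---|
| RPE [1], missing term restored | $\Lambda<1/2$, equal magnitudes | polynomial | $(1+h\sqrt{M\log M})/(1-2\Lambda)$ |
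| OMP [3], [4] | $\Lambda<1/2$ | polynomial | $1/(1-2\Lambda)$ |
| Exhaustive search [7] | (3) | $\binom Mm$ fits | $1/\sqrt\rho$ |
| This paper | (3), $\Lambda=O(\log M)$ | polynomial | $\sqrt{1+h/\rho}$ (optimal) |

### B. Row sampling

Fitting random subsets in the hope that one is clean goes back to information-set decoding [8] and RANSAC [9]. For noiseless data in general position, $r$ uniformly chosen rows are clean with probability roughly $(1-m/M)^r$. Such minimal subsets can amplify noise severely. Larger independent samples are well conditioned, but the oversampling puts a factor $\log r$ in the exponent of the success probability.

Our sampler combines two existing ideas. The first is volume sampling [10], in the version mixed with a Bernoulli process [11]. The second is the spectral barrier of Batson, Spielman and Srivastava [12], which has a randomized one-pass form due to Cohen, Musco and Pachocki [13]. As in [14], the analysis uses the fact that a determinant is affine in each rank-one term. To our knowledge, the avoidance inequality in Lemma 1 is new.

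We also use the known device of splitting a Gaussian observation by adding and subtracting noise [15], and the classical principle of selection by pairwise tests [16].

## III. Motivation: the problem with ranking by residuals

Two rank-one examples show separate obstacles.

**Example 1 (the barrier).** Let $M=3m$, and let $\mathbf U$ be proportional to the vector with $m$ entries equal to $3$ followed by $2m$ entries equal to $1$. Take $\mathbf a=0$, $\sigma=0$, and $\mathbf s=\tau$ on the first $m$ entries. Then $\Lambda=9/11$ and (3) holds with $\rho=1/11$, so the problem is well posed.

The least-squares residuals have magnitude $2\tau/11$ on $S$ and $3\tau/11$ elsewhere, so RPE discards the clean samples first. The $\ell_1$ fit also fails, because $m|\tau-3t|+2m|t|$ is minimized at $t=\tau/3$.

**Example 2 (the noise level).** Take a constant background and $M=2m+1$, so that $\Lambda<1/2$. Let $\mathbf s=\tau$ on $S=[m]$, and let $T$ consist of the last $m$ indices.

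Deleting $S$ leaves the residual sum of squares $A+O_P(\sigma^2)$. Deleting $T$ leaves $A'+O_P(\sigma^2+\tau^2)$. Here $A$ and $A'$ are the centered sums of squares of the noise on $T$ and on $S$, which are independent $\sigma^2\chi^2_{m-1}$ variables. By the central limit theorem, if $\tau=o(\sigma m^{1/4})$, exhaustive search prefers $T$ to $S$ with probability tending to $1/2$.

Corollary 4 covers both examples at amplitude $O(\sigma\sqrt{\log(M/\delta)})$.

## IV. Proposed Approach

We first draw several masks without looking at the window. The fit that ignores each mask proposes a set of anomalies. Two proposals are then compared using a fit to the samples that both regard as clean.

### A. Random masks with a spectral lower bound

Every row starts with weight $q$, and the weights are rounded to $0$ or $1$ one at a time. Write $t_+=\max(t,0)$.

> **Algorithm 1: Random mask**
>
> **Input:** $\mathbf U$ and $q,\beta\in(0,1)$.
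>
> **1.** Set $\mathbf Y=q(1-\beta)\mathbf I$ and $D=\emptyset$.
>
> **2.** For $i=1,\dots,M$, compute $v=\mathbf u_i^T\mathbf Y^{-1}\mathbf u_i$. With probability $(1-q)(1-qv)_+$, add $i$ to $D$ and subtract $q\mathbf u_i\mathbf u_i^T$ from $\mathbf Y$. Otherwise add $(1-q)\mathbf u_i\mathbf u_i^T$ to $\mathbf Y$.
>
> **Output:** The mask $D$.

**Lemma 1.** *The output always satisfies $\mathbf G_D\succ\beta q\,\mathbf I$. For every fixed set $S$ with $\mathbf G_S\succ\beta\mathbf I$,*
$$
\mathbb P[S\subseteq D]\ \ge\ (1-q)^{|S|}\det\!\left(\frac{\mathbf G_S-\beta\mathbf I}{1-\beta}\right). \tag{4}
$$
*In particular, let $\gamma\in(0,1/2]$, $q=h/(1+h)$ and $\beta=\gamma/2$. Then $\mathbf u_j^T\mathbf G_D^{-1}\mathbf u_j\le4/\gamma$ for all $j$, and*
$$
\mathbb P[S\subseteq D]\ge(\gamma/4)^{2h|S|}\qquad\text{whenever }\mathbf G_S\succeq\gamma\mathbf I. \tag{5}
$$

Every mask therefore gives predictions of bounded variance at every time-stamp. The probability in (5) involves the dimensions only through $h|S|$.

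### B. The closed-form estimator

> **Algorithm 2: Robust projection**
>
> **Input:** $\mathbf U$, $\mathbf x$, $\sigma\ge0$, $\gamma\in(0,1/2]$, $\delta\in(0,1)$ and an integer $K$. Put $\eta=2\sigma\sqrt{\log(6KM/\delta)}$.
>
> **1.** Draw independent masks $D_1,\dots,D_K$ by Algorithm 1, with $q=h/(1+h)$ and $\beta=\gamma/2$.
>
> **2.** Draw an independent $\mathbf g\sim\mathcal N(0,\sigma^2\mathbf I)$. Set $\mathbf x'=\mathbf x+\mathbf g$ and $\mathbf x''=\mathbf x-\mathbf g$.
>
> **3.** Form the candidates $T_k=\{j:|\mathbf e_{D_k}(\mathbf x')(j)|>\eta\sqrt{5/\gamma}\}$.
>
> **4.** Reject $T_k$ if there are $l$ and $j\in T_l\setminus T_k$ such that, for $W=T_k\cup T_l$,
> $$\nu_j(W)<\infty\quad\text{and}\quad|\mathbf e_W(\mathbf x'')(j)|>\eta\sqrt{\nu_j(W)}.$$
>
> **Output:** A surviving candidate $\hat S$ of least cardinality ($T_1$ if none survives), and $\hat{\mathbf a}=\mathbf a_{\hat S}(\mathbf x)$.

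Step 1 depends on the data only through $\mathbf U$ and can be done during training. The rest consists of three rounds of least-squares fits. The total cost is $O(K^2Mr^2)$ arithmetic operations.

**Theorem 2.** *Suppose that:*

- **(C1)** $\mathbf G_S\succeq\gamma\mathbf I$ *and* $K\ge(4/\gamma)^{2\Lambda}\log(3/\delta)$;
- **(C2)** $\tau>2\eta\sqrt{5/\gamma}$;
- **(C3)** *for every $T\ne S$ with $|T|\le m$, some $j\in S\setminus T$ satisfies $\nu_j(S\cup T)<\infty$ and $|\mathbf s(j)|>2\eta\sqrt{\nu_j(S\cup T)}$.*

*Then, with probability at least $1-\delta$, Algorithm 2 returns $\hat S=S$ and $\hat{\mathbf a}=\mathbf a_S(\mathbf x)$.*

The theorem places no upper bound on $\Lambda$ or on the amplitudes. Coherence only determines how many masks are drawn. The first part of (C1) says that the oracle itself is stable. Condition (C3) is a quantitative form of identifiability, and without noise no method can dispense with it.

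**Lemma 3.** *Let $\sigma=0$.*

*(i) If (C3) fails, some vector with support $S$ differs by an element of $\mathcal U$ from a vector with a different support of size at most $m$.*

*(ii) If every nonzero vector of $\mathcal U$ has more nonzero entries outside $S$ than inside $S$, then (C3) holds.*

The next statement is the direct replacement for [1, Theorem 4].

**Corollary 4.** *Assume (3) and (C1). The conclusion of Theorem 2 holds if*
$$
\tau>2\eta\sqrt{\max\{5/\gamma,\ 1+h/\rho\}}. \tag{6}
$$
*In particular:*

*(i) If $\gamma$ is constant, $\Lambda=O(\log M)$, and $K$ is the least integer allowed by (C1), the running time is polynomial in $M$ and $\log(1/\delta)$. The right side of (6) is then $O\big(\sigma\sqrt{(1+h/\rho)\log(M/\delta)}\big)$.*

*(ii) If $\Lambda<1/2$, no other assumption on $\mathbf U$ is needed. With $\gamma=1/2$ and $K=\lceil8\log(3/\delta)\rceil$, it suffices that*
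$$
\tau>2\eta\sqrt{\max\Big\{10,\ 1+\frac{h}{1-2\Lambda}\Big\}}.
$$

In (ii) we have $h<1/(2m)$. The required amplitude therefore stays of order $\sigma\sqrt{\log(M/\delta)}$ until $1-2\Lambda$ is as small as $1/m$. At that point the guarantee for OMP is larger by a factor of order $m$, and the one for exhaustive search by a factor of order $\sqrt m$.

### C. Optimality

Let $z_\delta$ be the upper $\delta$-quantile of the standard normal distribution.

**Theorem 5.**

*(i) Let $m\ge1$, $M\ge4m$, $h\in(0,1]$, $\delta<1/2$, and $\rho\in(0,1/4]$ with $\rho\ge1-2mh$. There is a rank-one $\mathbf U$ with $\max_i\|\mathbf u_i\|_2^2\le h$ that satisfies (3) and has the following property. Suppose a procedure recovers $S$ with probability at least $1-\delta$ whenever $|S|=m$, $\mathbf G_S\succeq\frac12\mathbf I$, and all anomalies have magnitude $\tau$. Then*
$$
\tau\ge\tfrac12\,\sigma z_\delta\sqrt{1+h/\rho}.
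$$

*(ii) For all integers $L\ge2$ and $k\ge1$, there are a matrix $\mathbf U$ and a family of supports, each satisfying $\Lambda\le k$, $\mathbf G_S\succeq\mathbf I/L$, and (C3) with $\sigma=0$, with the following property. Consider any random collection of $K$ masks $D$ with $\mathbf G_D\succ0$. If each support in the family is contained in some mask with probability at least $1/2$, then $K\ge\frac12(L/2)^k$.*

For $\delta\le1/M$ we have $z_\delta\asymp\sqrt{\log(M/\delta)}$. Part (i) then matches both cases of Corollary 4 up to a constant, for procedures of any running time. The restriction $\rho\ge1-2mh$ loses nothing, by (1). For $\rho>1/4$, the factor $1+h/\rho$ is itself bounded.

Part (ii) shows that the exponent $\Lambda\log(1/\gamma)$ in (C1) has the right order for masks chosen independently of the window. It is not a lower bound for all algorithms.

### D. Unknown noise level and weak anomalies

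The following variant uses an upper bound $n_s$ on the number of anomalies, as RPE does, in place of $\sigma$.

> **Algorithm 3: Robust projection without $\sigma$**
>
> **1.** Draw $D_1,\dots,D_K$ as in Algorithm 2.
>
> **2.** Let $T_k$ index the $n_s$ largest entries of $|\mathbf e_{D_k}(\mathbf x)|$.
>
> **3.** Compute $R_k=\max_l\max_{j\in T_l\setminus T_k}|\mathbf e_{T_k\cup T_l}(\mathbf x)(j)|$, where an empty maximum is $0$.
>
> **Output:** A candidate $\hat S$ with least $R_k$, and $\hat{\mathbf a}=\mathbf a_{\hat S}(\mathbf x)$.

**Theorem 6.** *Let $n_s\ge\max(m,1)$, and let $K$ be as in (C1). Suppose that $\mathbf G_W\succeq\gamma\mathbf I$ for $|W|\le n_s$ and $\mathbf G_W\succeq\rho\mathbf I\succ0$ for $|W|\le2n_s$. Put*
$$
b=3\sigma\left(1+2\sqrt{n_sh/\rho}\right)\sqrt{10\log(9M/\delta)/\gamma}.
$$
*Whatever the amplitudes are, with probability at least $1-\delta$ the set $\hat S$ contains every $j$ with $|\mathbf s(j)|>b$, and*
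$$
\|\hat{\mathbf a}-\mathbf a\|_2\le\gamma^{-1}\left(\|\mathbf U^T\mathbf n\|_2+2n_s\sqrt h\,b\right).
$$

The term $\|\mathbf U^T\mathbf n\|_2$ is the error of least squares on a window without anomalies. We do not claim that $b$ is optimal.

## V. Conclusion

The constant $1/2$ in the coherence condition for RPE is not a limit for closed-form robust projection. For stable and identifiable anomaly patterns, random masks and pairwise tests recover the oracle fit in polynomial time up to $r\mu^2m=O(\log M)$, at the minimax amplitude. As in [1, Theorem 4], the subspace is assumed known. The constants have not been optimized, and no numerical experiments are reported.

## Proofs of the theoretical results

**Proof of Lemma 1**

We use two standard facts about a matrix $\mathbf A\succ0$. First,
$$\det(\mathbf A+t\mathbf u\mathbf u^T)=(1+t\,\mathbf u^T\mathbf A^{-1}\mathbf u)\det\mathbf A.$$
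Second, $\mathbf A+t\mathbf u\mathbf u^T\succ0$ exactly when the factor in parentheses is positive.

Let $\mathbf Y_i$ be the matrix after step $i$. A row is masked only if $qv<1$, so every $\mathbf Y_i$ is positive definite. Since $\mathbf Y_0=q\sum_i\mathbf u_i\mathbf u_i^T-\beta q\mathbf I$, we have $\mathbf Y_M=\mathbf G_D-\beta q\mathbf I$. This proves the first claim.

To prove (4), let $\det_+\mathbf A$ equal $\det\mathbf A$ if $\mathbf A\succ0$, and $0$ otherwise. Define
$$
\mathbf Z_i=\mathbf Y_i-q\sum_{j\in S,\ j>i}\mathbf u_j\mathbf u_j^T,\qquad
\Phi_i=\mathbf 1\{S\cap[i]\subseteq D\}\,(1-q)^{|S\setminus[i]|}\,\frac{\det_+\mathbf Z_i}{\det\mathbf Y_i}.
$$
Since $\mathbf Z_0=q(\mathbf G_S-\beta\mathbf I)$, the value $\Phi_0$ is the right side of (4). Also $\Phi_M=\mathbf 1\{S\subseteq D\}$. It therefore suffices to show that $(\Phi_i)$ is a submartingale.

Condition on the first $i-1$ steps. We may assume $\Phi_{i-1}>0$, so that $0\prec\mathbf Z_{i-1}\preceq\mathbf Y_{i-1}$.

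*Case $i\in S$.* Here $\mathbf Y_{i-1}-q\mathbf u_i\mathbf u_i^T\succeq\mathbf Z_{i-1}\succ0$, so $qv<1$. The row is masked with probability $(1-q)(1-qv)$. In that event $\mathbf Z_i=\mathbf Z_{i-1}$ and
$$\Phi_i=\frac{\Phi_{i-1}}{(1-q)(1-qv)}.$$
Otherwise $\Phi_i=0$. The conditional expectation of $\Phi_i$ is thus $\Phi_{i-1}$.

*Case $i\notin S$.* The matrices $\mathbf Y$ and $\mathbf Z$ receive the same update. Put $w=\mathbf u_i^T\mathbf Z_{i-1}^{-1}\mathbf u_i\ge v$. Keeping the row multiplies $\Phi$ by
$$\frac{1+(1-q)w}{1+(1-q)v}\ge1.$$
If $qv\ge1$, the row is always kept and we are done. If $qv<1$, it is kept with probability $q(1+(1-q)v)$, and masking it multiplies $\Phi$ by $(1-qw)_+/(1-qv)$. The expected multiplier is
$$
q\big(1+(1-q)w\big)+(1-q)(1-qw)_+\ \ge\ 1 .
$$
This proves (4).

Now take $q=h/(1+h)$ and $\beta=\gamma/2$. Then
$$\mathbf u_j^T\mathbf G_D^{-1}\mathbf u_j\le\frac{h}{\beta q}=\frac{2(1+h)}{\gamma}\le\frac4\gamma.$$
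Suppose $\mathbf G_S\succeq\gamma\mathbf I$. The eigenvalues of $\mathbf I-\mathbf G_S$ lie in $[0,1-\gamma]$ and sum to at most $h|S|$. On this interval, $f(p)=\log(1-p/(1-\beta))$ is concave with $f(0)=0$, so
$$
f(p)\ge\frac{p}{1-\gamma}\log\frac{\gamma}{2-\gamma}\ge2p\log\frac\gamma2 .
$$
Summing over the eigenvalues shows that the determinant in (4) is at least $(\gamma/2)^{2h|S|}$. Finally, $(1-q)^{|S|}\ge e^{-h|S|}\ge2^{-2h|S|}$. Multiplying the two bounds gives (5). ∎

**Proof of Theorem 2**

The vectors $\mathbf n+\mathbf g$ and $\mathbf n-\mathbf g$ are jointly Gaussian and uncorrelated. Hence $\mathbf x'$ and $\mathbf x''$ are independent, each with distribution $\mathcal N(\mathbf U\mathbf a+\mathbf s,2\sigma^2\mathbf I)$. Both are independent of the masks.

Let $\mathbf y$ be either vector, and fix $W\supseteq S$. If $\mathbf u_j$ is in the range of $\mathbf G_W$, then $\mathbf u_j^T\mathbf G_W^+\mathbf G_W\mathbf a=\mathbf u_j^T\mathbf a$. Consequently $\mathbf e_W(\mathbf y)(j)-\mathbf s(j)$ is a centered Gaussian with variance
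$$
2\sigma^2\nu_j(W)\ \text{ if }j\in W,\qquad
2\sigma^2(1-\mathbf u_j^T\mathbf G_W^+\mathbf u_j)\ \text{ if }j\notin W. \tag{7}
$$
A centered Gaussian of variance at most $2\sigma^2V$ exceeds $\eta\sqrt V$ in absolute value with probability at most $\delta/(3KM)$.

*Step 1: some mask covers $S$.* By (5) and (C1), the probability that no mask contains $S$ is at most $\exp(-K(\gamma/4)^{2\Lambda})\le\delta/3$. Condition on the masks, and let $*$ be an index with $S\subseteq D_*$.

*Step 2: that mask proposes $S$.* By Lemma 1, the variances in (7) for $W=D_*$ are at most $2\sigma^2(1+4/\gamma)\le2\sigma^2\cdot5/\gamma$. Except with probability $\delta/3$,
$$
\|\mathbf e_{D_*}(\mathbf x')-\mathbf s\|_\infty\le\eta\sqrt{5/\gamma}.
$$
Condition (C2) then gives $T_*=S$.

*Step 3: the tests select $S$.* Condition also on $\mathbf x'$. This fixes all the candidates and leaves the distribution of $\mathbf x''$ unchanged. Apply (7) and a union bound over at most $KM$ pairs $(l,j)$. Except with probability $\delta/3$,
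$$
|\mathbf e_{S\cup T_l}(\mathbf x'')(j)-\mathbf s(j)|\le\eta\sqrt{\nu_j(S\cup T_l)} \tag{8}
$$
for every $l$ and every $j\in S\cup T_l$ with $\nu_j(S\cup T_l)<\infty$.

Every test of $T_*$ uses an index $j\notin S$, where $\mathbf s(j)=0$. So (8) shows that $T_*$ survives.

Now let $T_k\ne S$ have at most $m$ elements, and take $j\in T_*\setminus T_k$ from (C3). By (8),
$$
|\mathbf e_{T_k\cup T_*}(\mathbf x'')(j)|\ge|\mathbf s(j)|-\eta\sqrt{\nu_j(S\cup T_k)}>\eta\sqrt{\nu_j(S\cup T_k)},
$$
so $T_k$ is rejected. Thus $S$ is the only surviving set of size at most $m$, and $\hat S=S$. The three failure probabilities sum to at most $\delta$. ∎

**Proof of Lemma 3**

Suppose (C3) fails for $T$. The set $S\setminus T$ is nonempty, and each $j$ in it has $\nu_j(S\cup T)=\infty$. This means that $\mathbf b\mapsto\mathbf u_j^T\mathbf b$ is a nonzero functional on $\ker\mathbf G_{S\cup T}$.

A real vector space is not a finite union of proper subspaces. Hence one vector $\mathbf b$ in this kernel makes all these functionals nonzero. The vector $\mathbf c=\mathbf U\mathbf b$ vanishes outside $S\cup T$ and has no zero entry on $S\setminus T$.

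For (i), choose a vector with support $S$ that agrees with $\mathbf c$ on $S\setminus T$. Subtracting $\mathbf c$ leaves a vector supported in $T$.

For (ii), observe that
$$
|\operatorname{supp}\mathbf c\setminus S|\le|T\setminus S|\le|S\setminus T|\le|\operatorname{supp}\mathbf c\cap S|,
$$
which contradicts the hypothesis. ∎

**Proof of Corollary 4**

By (3), $\nu_j(S\cup T)\le1+h/\rho$ whenever $|T|\le m$. Hence (6) implies (C2) and (C3).

In case (i), $(4/\gamma)^{2\Lambda}=M^{O(1)}$. This gives the running time and $\eta=O(\sigma\sqrt{\log(M/\delta)})$.

In case (ii), inequality (1) gives $\mathbf G_S\succeq\frac12\mathbf I$, and it gives (3) with $\rho=1-2\Lambda$. Also $(4/\gamma)^{2\Lambda}\le8$. ∎

**Proof of Theorem 5**

*(i)* Put $k=\min\{m,\lceil1/(2h)\rceil\}$ and $p=(1-2\rho)/(2k)$. Let $\mathbf U$ be the unit vector whose first $2k$ entries equal $\sqrt p$ and whose other entries equal $\sqrt{2\rho/(M-2k)}$.

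We first check the constraints. If $k=m$, then $p\le h$ because $\rho\ge1-2mh$. Otherwise $p\le h$ because $2k\ge1/h$. Also $2k\le1/h+2\le3/h$, so $p\ge h/6$. The other entries are at most $\sqrt p$, since $2\rho\le1-2\rho$ and $M-2k\ge2k$. Removing the $2m$ largest entries leaves squared norm
$$2\rho\,\frac{M-2m}{M-2k}\ge\rho,$$
which proves (3).

Split $[2k]$ into sets $A_1,A_2$ of size $k$, and choose a set $C$ of $m-k$ further indices. Consider three configurations:

1. $\mathbf a=0$, with $\mathbf s=\tau$ on $A_1\cup C$.
2. $\mathbf a=\tau/\sqrt p$, with $\mathbf s=-\tau$ on $A_2$ and $\mathbf s=\tau$ on $C$.
3. Configuration 1 with one anomaly moved from $A_1$ to $A_2$.

Each has $m$ anomalies of magnitude $\tau$. Each satisfies $\mathbf G_S\succeq\frac12\mathbf I$, because its support contains at most half of the entries of either type. Configurations 2 and 3 both differ in support from configuration 1.

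By the Neyman–Pearson lemma, two Gaussians with covariance $\sigma^2\mathbf I$ can be distinguished with both error probabilities at most $\delta$ only if their means are at least $2\sigma z_\delta$ apart.

The means of configurations 1 and 2 agree on $[2k]$, and their squared distance is $2\rho\tau^2/p\le12\rho\tau^2/h$. The squared distance for configurations 1 and 3 is $2\tau^2$. Therefore
$$
\tau^2\ge\sigma^2z_\delta^2\max\Big\{\frac h{3\rho},\,2\Big\}\ge\frac{\sigma^2z_\delta^2}4\Big(1+\frac h\rho\Big).
$$

*(ii)* Divide $M=kL^2$ coordinates into $k$ blocks, each made of $L$ groups of size $L$. Let $\mathcal U$ consist of the vectors that are constant on each group and sum to zero on each block. By symmetry, $h=r/M=(L-1)/L^2$.

A support in the family is formed by choosing one group in each block and taking all but one of its elements. Then $m=k(L-1)$, so $\Lambda\le k$.

If $c_1+\dots+c_L=0$, then $c_1^2\le(L-1)\sum_{i>1}c_i^2$. So the unchosen groups carry at least a fraction $1/L$ of the squared norm of any vector in $\mathcal U$, which gives $\mathbf G_S\succeq\mathbf I/L$. A vector of $\mathcal U$ that is nonzero on a block has at least $2L$ nonzero entries there, and at most $L-1$ of them lie in $S$. Lemma 3(ii) gives (C3).

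Fix a mask $D$ with $\mathbf G_D\succ0$. It contains at most one entire group in each block, since otherwise the difference of two group indicators would be a vector of $\mathcal U$ supported in $D$.

Draw $S$ uniformly from the family. In a given block, the chosen group lies entirely in $D$ with probability at most $1/L$. If it does not, $S\subseteq D$ requires the omitted element to be a specified unmasked one, which has probability $1/L$. The blocks are independent, so $\mathbb P[S\subseteq D]\le(2/L)^k$. A union bound over the masks, followed by averaging over the random collection, gives $K(2/L)^k\ge1/2$. ∎

**Proof of Theorem 6**

Put $\xi=\sigma\sqrt{2\log(9M/\delta)}$, $\zeta=\xi\sqrt{5/\gamma}$ and $\theta=\sqrt{n_sh/\rho}$. Then $b=3\zeta(1+2\theta)$ and $\xi\le\zeta/2$.

As in the proof of Theorem 2, some mask $D_*$ contains $S$ except with probability $\delta/3$. Given such a mask, each of the following bounds fails with probability at most $2\delta/9$:
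$$
\|\mathbf e_{D_*}(\mathbf x)-\mathbf s\|_\infty\le\zeta,\qquad
\|\mathbf n\|_\infty\le\xi,\qquad
\max_{j,\ 1\le|W|\le2n_s}|\mathbf u_j^T\mathbf a_W(\mathbf n)|\le\sqrt3\,\theta\xi .
$$
The first two are union bounds over $M$ Gaussians, the first using Lemma 1. The third involves at most $M^{2n_s+1}$ Gaussians of variance at most $\sigma^2h/\rho$. Since $3n_s\ge2n_s+1$, each exceeds the bound with probability at most $2(\delta/(9M))^{2n_s+1}$. Assume from now on that all three bounds hold.

If $j\in S\setminus T_*$, then $T_*$ contains an index outside $S$, because $|T_*|\ge m$. The residual at that index is at most $\zeta$ in magnitude, and hence so is the residual at $j$. It follows that
$$
|\mathbf s(j)|\le2\zeta\qquad\text{for all }j\notin T_*. \tag{9}
$$

Let $W\supseteq T_*$ have at most $2n_s$ elements. For every $j$,
$$
\mathbf e_W(\mathbf x)(j)-\mathbf s(j)=\mathbf n(j)-\mathbf u_j^T\mathbf a_W(\mathbf n)-\mathbf u_j^T\mathbf a_W(\mathbf s).
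$$
We have $\sum_{i\notin W}(\mathbf u_j^T\mathbf G_W^{-1}\mathbf u_i)^2=\mathbf u_j^T\mathbf G_W^{-1}\mathbf u_j\le h/\rho$. By Cauchy–Schwarz and (9), the last term above is at most $2\theta\zeta$ in magnitude. Thus
$$
|\mathbf e_W(\mathbf x)(j)-\mathbf s(j)|\le\xi+\sqrt3\,\theta\xi+2\theta\zeta\le E,\qquad E:=\zeta\big(\tfrac12+3\theta\big). \tag{10}
$$

By (9) and (10), $R_*\le2\zeta+E$. The selected candidate has a score no larger than this. For $j\in T_*\setminus\hat S$, applying (10) with $W=\hat S\cup T_*$ gives
$$|\mathbf s(j)|\le2\zeta+2E=b.$$
Together with (9), this shows that $|\mathbf s(j)|\le b$ for every $j\notin\hat S$.

Finally,
$$
\hat{\mathbf a}-\mathbf a=\mathbf G_{\hat S}^{-1}\Big(\mathbf U^T\mathbf n-\sum_{i\in\hat S}\mathbf u_i\mathbf n(i)+\sum_{i\in S\setminus\hat S}\mathbf u_i\mathbf s(i)\Big).
$$
Each of the two sums has norm at most $n_s\sqrt h\,b$, and $\mathbf G_{\hat S}\succeq\gamma\mathbf I$. The error bound follows. ∎
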